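# Shortening the Feedback Loop: A Direct Regret Proof for Performative Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative optimization, a learner's actions reshape the population that supplies its later data. Chen, Tang, Fang, and Hanasusanto proved that a policy-gradient method with randomized trajectory lengths has expected regret at most $T\epsilon_{\rm geom}+O(\sqrt T\log^2(2T))$ on one trajectory, where $\epsilon_{\rm geom}$ is the error in a gradient-domination condition. We give a shorter, self-contained proof for the same algorithm and schedule. It rests on one inequality: the mean of the gradient estimate is an approximate slope of the average reward. The proof needs no invariant law, no policy-gradient theorem, and no continuity of the Poisson solution in the policy. It also dispenses with two of the original regularity conditions, and a brief addition lowers the exponent of the logarithm to $3/2$.

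## 1 Introduction

A learner who influences a population inherits the consequences of its own experiments. If the population can be neither observed nor reset, each estimate begins from an unknown state, and each step spent estimating counts toward regret.

Chen et al. (2026), cited below as CTFH, showed that policy gradients attain square-root regret in this setting, even for periodic dynamics. Their Theorem 7.4 is reached through twelve preliminary results proved over five appendices. The argument constructs an invariant law, derives a formula for the gradient, proves that the integrand of this formula is Lipschitz, and then controls how the gradient and the Poisson solution vary with the policy. The algorithm itself sees only short trajectory segments, which suggests a question:

*Can the regret bound be read directly from these segments, without a perturbation theory for the stationary regime?*

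The first obstacle is to connect the estimator to the average reward $J$. We compare it with increments of $J$ instead of with a formula for $\nabla J$. If $\bar g_x^b(\theta)$ is the mean of the estimate with $b$ random blocks, started from population $x$, then
$$J(\vartheta)-J(\theta)=\langle \bar g_x^b(\theta),\vartheta-\theta\rangle+O\big(b\|\vartheta-\theta\|^2+2^{-b}\big).$$
The left side involves neither $b$ nor $x$. Varying them gives the existence of the gradient, the bias bound, and the smoothness that a Frank–Wolfe step requires.

The second obstacle is to pass from average rewards to collected rewards while the policy changes. We keep one Poisson solution fixed from epoch $j^2$ until epoch $(j+1)^2$, so its dependence on the policy never enters.

The paper makes three contributions.

- **One inequality in place of the stationary theory.** The expansion above (Proposition 5.2) and its corollary replace the invariant-law construction, the policy-gradient theorem, the regularity of the gradient integrand, and the Lipschitz continuity of the gradient.
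- **Shorter moment and regret calculations.** The trivial bound on a return suffices, because the scores are orthogonal. The gradient-change identity is one use of the product rule. The regret bound follows from two telescoping sums.
- **The full theorem under fewer hypotheses.** Theorem 7.2 contains CTFH's Theorem 7.4 and does not use their conditions (10) and (15). The optional Proposition 7.3 sharpens the logarithm.

## 2 Related Work

**Performative optimization.** Perdomo et al. (2020) introduced performative prediction, and Brown et al. (2022) added a population state. The model, algorithm, and theorem considered here are due to CTFH, whose proof is the only earlier one we know. We retain two of their arguments in shortened form: the telescoping identity for random durations and the unrolling of the gradient tracker (Lemmas 5.1 and 7.1 in both papers). Both are proved again below.

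**Policy gradients and gradient tracking.** Baxter and Bartlett (2001) developed score-based estimates of average-reward gradients under partial observation. The Hessian correction at a random intermediate point appears in Shen et al. (2019) and Hassani et al. (2019). Zhang et al. (2020) combined it with Frank–Wolfe updates and the momentum of Cutkosky and Orabona (2019). For ergodic Markov decision processes, Ganesh et al. (2025) obtained approximate smoothness of the average reward from an auxiliary function tied to their estimators. That result is the closest precedent for Proposition 5.2.

**Inexact oracles and slowly changing kernels.** Proposition 5.2 is a two-sided form of the inexact-oracle condition of Devolder et al. (2014). Recovering a gradient to within the square root of the additive error is a familiar property of such oracles. Freund and Grigas (2016) analyze Frank–Wolfe under this condition and use the quadratic weights that appear in Appendix D.2. Hairer and Majda (2010), working with invariant laws, showed that stationary means can be differentiated without differentiating the kernel in a Lipschitz norm. Freezing a slowly changing kernel over a window is a standard device in adaptive Monte Carlo (Roberts and Rosenthal, 2007).

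## 3 Problem Formulation

**Interaction model.** Outcomes and actions lie in compact metric spaces $\mathcal Z$ and $\mathcal A$. Populations form a set $\mathcal D$ of probability measures on $\mathcal Z$, compact in the Wasserstein distance $W_1$, with diameter $D$. Parameters form a compact convex set $\Theta\subset\mathbb R^p$ with diameter $D_\Theta$. All maps are measurable.

At time $t$ the hidden population is $\mu_t$. The learner chooses $\psi_t\in\Theta$ and then sees the empirical measure $\xi_t$ of $m$ fresh independent draws from $\mu_t$. It samples $A_t$ from a density $\pi_{\psi_t}(\cdot\mid\xi_t)$ with respect to a fixed measure $da$. The population moves to $\mu_{t+1}=F(\mu_t,A_t)$.

**Rewards and feedback.** Let $\mathcal H_t$ contain everything that precedes batch $t$, including $\mu_t$, $\psi_t$, and the learner's random choices so far. For some $r:\mathcal D\times\mathcal A\to[0,1]$, the observed reward $R_t\in[0,1]$ satisfies
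$$\mathbb E[R_t\mid\mathcal H_t,\xi_t,A_t]=r_t:=r(\mu_t,A_t).\tag{1}$$
The learner knows neither $F$ nor $r$.

**Dynamics under a fixed policy.** Let $\mathbb E_x^\theta$ denote expectation when $\mu_0=x$ and $\psi_t\equiv\theta$. Put $P_\theta f(x)=\mathbb E_x^\theta f(\mu_1)$ and $\bar r_\theta(x)=\mathbb E_x^\theta r_0$.

**Objective and regret.** Define
$$J(\theta)=\lim_{N\to\infty}\frac1N\sum_{t<N}P_\theta^t\bar r_\theta(x),\qquad J^*=\sup_{\theta\in\Theta}J(\theta),\qquad \mathrm{Reg}_T=TJ^*-\sum_{t<T}R_t.\tag{2}$$
Section 4.2 shows that the limit exists and does not depend on $x$.

Throughout, $C$ is a constant that may change from line to line. It depends only on $D$, $D_\Theta$, and the constants $L_r,L_u,L_\pi,G,M,C_P,\kappa$ introduced below. The same holds for $O(\cdot)$ in the proofs.

## 4 Poisson Equations and Policy Comparisons

### 4.1 One-step regularity

**Assumption 1 (Environment).** *For all populations $x,y$ and actions $a,a'$,*
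$$|r(x,a)-r(y,a')|\le L_rW_1(x,y)+L_ud_{\mathcal A}(a,a').$$

**Assumption 2 (Policy).** *The densities $\pi_\theta(\cdot\mid\xi)$ are defined for $\theta$ in an open set $\mathcal U\supset\Theta$. They share a support on which they are positive and twice differentiable in $\theta$, and*
$$W_1\big(\pi_\theta(\cdot\mid\xi),\pi_\theta(\cdot\mid\zeta)\big)\le L_\pi W_1(\xi,\zeta),\qquad\|\nabla\log\pi_\theta\|\le G,\qquad\|\nabla^2\log\pi_\theta\|_{\rm op}\le M.\tag{3}$$

CTFH assume in addition that $F$ is Lipschitz and that $\nabla\pi_\theta$ is Lipschitz in the observation. These are their conditions (10) and (15).

Write $S_t=\nabla\log\pi_\theta(A_t\mid\xi_t)$ and $M_t=\nabla^2\log\pi_\theta(A_t\mid\xi_t)$, evaluated at the parameter being executed.

**Lemma 4.1 (One-step bounds).** *We have $\mathbb E[S_t\mid\mathcal H_t]=0$ and $\|\bar r_\theta\|_{\rm Lip}\le L_r+L_uL_\pi$. For $\theta,\vartheta\in\Theta$ and any bounded function $\varphi=\varphi(\mu_0,A_0)$,*
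$$|\mathbb E_x^\vartheta\varphi-\mathbb E_x^\theta\varphi|\le C\|\varphi\|_\infty\|\vartheta-\theta\|,\tag{4}$$
$$\big|\mathbb E_x^\vartheta\varphi-\mathbb E_x^\theta\varphi-\langle\mathbb E_x^\theta[S_0\varphi],\vartheta-\theta\rangle\big|\le C\|\varphi\|_\infty\|\vartheta-\theta\|^2.\tag{5}$$

Appendix A derives these facts from Taylor's formula and a coupling of the batches.

### 4.2 Poisson equations

**Assumption 3 (Uniform Poisson bound).** *There is a known constant $C_P$ with the following property. For each $\theta\in\Theta$ and Lipschitz $f:\mathcal D\to\mathbb R$, some $h$ with $\|h\|_{\rm Lip}\le C_P\|f\|_{\rm Lip}$ makes $(I-P_\theta)h-f$ constant.*

This is the part of CTFH's Assumption 3 that we use. Assumptions 1–3 are in force from now on.

Take $f=\bar r_\theta$ and shift the solution so that it vanishes at some point. This gives
$$(I-P_\theta)h_\theta=\bar r_\theta-J(\theta),\qquad\|h_\theta\|_{\rm Lip}+\|h_\theta\|_\infty\le C.\tag{6}$$
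The constant in (6) is indeed the limit in (2), because $\sum_{t<N}P_\theta^t(I-P_\theta)h_\theta=h_\theta-P_\theta^Nh_\theta$ is bounded. Integrating (6) shows that $J(\theta)$ is also the mean of $\bar r_\theta$ under any invariant law, which is how CTFH define it.

To compare two policies, set
$$\Delta_{\theta,\vartheta}(x)=\mathbb E_x^\vartheta[r_0+h_\theta(\mu_1)]-\mathbb E_x^\theta[r_0+h_\theta(\mu_1)].$$
Using (6) first at $\theta$ and then at $\vartheta$, we get
$$\Delta_{\theta,\vartheta}=\bar r_\vartheta+P_\vartheta h_\theta-h_\theta-J(\theta)=J(\vartheta)-J(\theta)+(I-P_\vartheta)(h_\vartheta-h_\theta).\tag{7}$$
This is the usual performance-difference identity before any averaging. By (4),
$$\|\Delta_{\theta,\vartheta}\|_\infty\le C\|\vartheta-\theta\|.\tag{8}$$

## 5 Gradient Estimation from One Trajectory

Fix $s=\lceil4\max\{1,C_P\}\rceil$ and an integer $b\ge1$, and put $n=2sb+1$. Algorithms 1–3 are those of CTFH with $B=N=b$, as in their theorem. Each call uses fresh randomness, continues from the current population, and counts time from zero.

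> **Algorithm 1: GradientEstimate$(\theta)$.**
> 1. Draw $U$ and $V$ independently, each a sum of $b$ independent uniform variables on $\{1,\dots,s\}$.
> 2. Run $\pi_\theta$ for $U+V+1\le n$ steps.
> 3. Form $Y=\sum_{t=U}^{U+V}R_t-\frac{V+1}{U}\sum_{t<U}R_t$ and return $\hat g=S_UY$.

Note that $|Y|\le n$. Call $\omega=(U,V,(\xi_t,A_t)_{t\le U+V})$ the *record*, and let $\bar Y$ be $Y$ with every $R_t$ replaced by $r_t$. The starting population $x$ and the record determine all the $\mu_t$, and hence determine $\bar Y$.

Rewards do not affect later steps of the same call. Thus, given $(\mathcal H_t,\xi_t,A_t)$, the rest of the record is independent of $R_t$, and (1) gives
$$\mathbb E[Y\mid\mathcal H_0,\omega]=\bar Y.\tag{9}$$
In particular, given the history before the call, $\hat g$ has mean
$$\bar g_x^b(\theta):=\mathbb E_x^\theta[S_U\bar Y].$$

### 5.1 Randomized durations

Let $Q_\theta=\frac1s\sum_{\ell=1}^sP_\theta^\ell$, so that $\mathbb E P_\theta^U=\mathbb E P_\theta^V=Q_\theta^b$. Write $\operatorname{osc}f=\sup f-\inf f$.

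**Lemma 5.1 (Forgetting the starting population).** *For every $\theta\in\Theta$ and Lipschitz $f$,*
$$\operatorname{osc}(Q_\theta^bf)\le D\,2^{-b}\|f\|_{\rm Lip}.$$

Appendix B.1 contains the proof.

### 5.2 The mean estimate as a slope

**Proposition 5.2 (First-order expansion).** *For all $\theta,\vartheta\in\Theta$, $x\in\mathcal D$, and $b\ge1$,*
$$\big|J(\vartheta)-J(\theta)-\langle\bar g_x^b(\theta),\vartheta-\theta\rangle\big|\le C\big(b\|\vartheta-\theta\|^2+2^{-b}\big).\tag{10}$$

The proof, in Appendix B.2, averages (7) over the burn-in of length $U$. Lemma 5.1 makes the last term of (7) negligible, and the linear part of what remains is the mean estimate.

### 5.3 Bias and smoothness

Only directions within $\Theta$ matter, so we measure vectors by the seminorm
$$|z|_\Theta=\max_{w,w'\in\Theta}\langle z,w-w'\rangle\le D_\Theta\|z\|.$$

**Corollary 5.3 (Gradient, bias, and smoothness).** *There is a measurable map $\nabla J:\Theta\to\mathbb R^p$ such that, for all $\theta,w\in\Theta$, $x\in\mathcal D$, $b\ge1$, and $\tau\in(0,1]$,*
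$$|\bar g_x^b(\theta)-\nabla J(\theta)|_\Theta\le Cb\,2^{-b/2},\tag{11}$$
$$\big|J(\theta+\tau(w-\theta))-J(\theta)-\tau\langle\nabla J(\theta),w-\theta\rangle\big|\le C\tau^{3/2}.\tag{12}$$

Appendix B.3 obtains both bounds from (10) alone. By (12), $\langle\nabla J(\theta),w-\theta\rangle$ is the derivative of $J$ at $\theta$ toward $w$. It therefore agrees with the same expression in CTFH, including at boundary points of $\Theta$.

## 6 Estimating Gradient Changes

> **Algorithm 2: GradientChange$(\vartheta,\theta)$.**
> 1. Put $\delta=\theta-\vartheta$ and draw $u$ uniformly from $[0,1]$.
> 2. Run Algorithm 1 at $\vartheta+u\delta$, and set $S_{\rm traj}=\sum_{t=0}^{U+V}S_t$.
> 3. Return $\hat v=Y\big(M_U\delta+S_U\langle S_{\rm traj},\delta\rangle\big)$.

**Lemma 6.1 (Mean and second moment).** *Conditionally on the history before a call that starts from $x$,*
$$\mathbb E\hat v=\bar g_x^b(\theta)-\bar g_x^b(\vartheta),\qquad\mathbb E\|\hat v\|^2\le Cn^3\|\theta-\vartheta\|^2.$$

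See Appendix C. Because of (9), the whole return can be treated as a fixed function of the record, and its baseline needs no separate calculation.

## 7 Policy Optimization and Regret

### 7.1 Gradient domination

**Assumption 4 (Gradient domination).** *For known $\kappa\ge1$ and $\epsilon_{\rm geom}\ge0$, every $\theta\in\Theta$ satisfies*
$$J^*-J(\theta)\le\kappa\,\mathcal G(\theta)+\epsilon_{\rm geom},\qquad\mathcal G(\theta)=\max_{w\in\Theta}\langle\nabla J(\theta),w-\theta\rangle.$$
*The learner has a measurable rule for maximizing linear functions over $\Theta$.*

### 7.2 Policy updates and gradient tracking

> **Algorithm 3: Policy optimization.** Start with $\theta_0=\theta_1\in\Theta$ and $g_0=0$. Put $K=\lfloor T/(2n)\rfloor$ and $\eta_k=\min\{1,2\kappa/k\}$. In epoch $k=1,\dots,K$:
> 1. Obtain $\hat v_k$ from GradientChange$(\theta_{k-1},\theta_k)$, then $\hat g_k$ from GradientEstimate$(\theta_k)$.
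> 2. Keep executing $\theta_k$ until the epoch has lasted $2n$ steps.
> 3. Set $g_k=(1-\frac1k)(g_{k-1}+\hat v_k)+\frac1k\hat g_k$.
> 4. Pick $w_k\in\arg\max_{w\in\Theta}\langle g_k,w\rangle$ and set $\theta_{k+1}=\theta_k+\eta_k(w_k-\theta_k)$.
>
> Use $\theta_K$ for the last $T-2nK$ steps.

**Lemma 7.1 (Tracking error).** *If $2^b\ge T^3$, then for $1\le k\le K$,*
$$\mathbb E|g_k-\nabla J(\theta_k)|_\Theta\le Cn^{3/2}k^{-1/2}.$$

Appendix D.1 proves this with one martingale difference per epoch.

### 7.3 Expected regret

**Theorem 7.2 (Expected regret).** *Under Assumptions 1–4, let $T,b\ge1$ be integers with $2^b\ge T^3$. From every initial population, Algorithm 3 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le T\epsilon_{\rm geom}+Cb^2\sqrt T.\tag{13}$$
*In particular, for any fixed $c\ge1$, the choice $b=\max\{1,\lceil\log_2(cT^3)\rceil\}$ gives*
$$\mathbb E\,\mathrm{Reg}_T\le T\epsilon_{\rm geom}+O\big(\sqrt T\log^2(2T)\big).$$
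*All $T$ interactions are counted. With one evaluation sample per interaction, they consume $(m+1)T$ samples.*

The schedule in CTFH's Theorem 7.4 is the case $c=\max\{1,C_\varepsilon\}$, where $C_\varepsilon$ is their structural constant. Appendix D.2 gives the proof. The $j$th window of epochs lasts $O(nj)$ steps, and each step loses $O(n^{3/2}/j)$ beyond $\epsilon_{\rm geom}$. Every window thus costs $O(n^{5/2})$, and there are at most $\sqrt{T/n}$ windows.

The next refinement is not needed for the theorem and is proved in Appendix E.

**Proposition 7.3 (A smaller logarithm).** *Inequality (13) holds with $b^{3/2}$ in place of $b^2$.*

## 8 Conclusion

The regret guarantee of CTFH follows from a first-order expansion of the average reward and from one fixed Poisson solution per window. Several of their intermediate results say more than ours. They obtain a unique invariant law, a Lipschitz gradient, bias $O(2^{-b})$, and a logarithmic transient cost. The regret theorem requires none of these, and its schedule already absorbs the cruder bias bound (11).

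## A One-step bounds

*Proof of Lemma 4.1.* By (3), $\|\nabla\pi_\theta\|\le G\pi_\theta$ and $\|\nabla^2\pi_\theta\|_{\rm op}\le(M+G^2)\pi_\theta$. For each observation and each segment $[\theta,\vartheta]\subset\mathcal U$, Taylor's formula with integral remainder therefore gives
$$\int|\pi_\vartheta-\pi_\theta|\,da\le G\|\vartheta-\theta\|,\qquad\int\big|\pi_\vartheta-\pi_\theta-\langle\nabla\pi_\theta,\vartheta-\theta\rangle\big|\,da\le(M+G^2)\|\vartheta-\theta\|^2.$$
The law of the batch does not involve the parameter, so (4) and (5) follow. Both densities have mass one, so letting $\vartheta\to\theta$ from every direction in the second bound gives $\int\nabla\pi_\theta\,da=0$. Hence the score has conditional mean zero.

The function $\int r(x,a)\pi_\theta(a\mid\xi)\,da$ is $L_r$-Lipschitz in $x$ and $L_uL_\pi$-Lipschitz in $\xi$. Drawing $m$ independent pairs from an optimal coupling of $x$ and $y$ produces observations $\xi,\zeta$ with $\mathbb EW_1(\xi,\zeta)\le W_1(x,y)$. Taking expectations bounds $\|\bar r_\theta\|_{\rm Lip}$. ∎

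## B The first-order expansion

### B.1 Randomized endpoints

*Proof of Lemma 5.1.* Apply Assumption 3 $b$ times in succession. Since $I-P_\theta$ annihilates constants, this yields $h$ with $(I-P_\theta)^bh-f$ constant and $\operatorname{osc}h\le DC_P^b\|f\|_{\rm Lip}$. The operator $Q_\theta(I-P_\theta)=(P_\theta-P_\theta^{s+1})/s$ multiplies oscillations by at most $2/s$. Therefore
$$\operatorname{osc}(Q_\theta^bf)=\operatorname{osc}\big([Q_\theta(I-P_\theta)]^bh\big)\le D(2C_P/s)^b\|f\|_{\rm Lip}\le D2^{-b}\|f\|_{\rm Lip}.\qquad∎$$

### B.2 Comparing two policies over one burn-in

*Proof of Proposition 5.2.* Put $\delta=\vartheta-\theta$, $\Delta=\Delta_{\theta,\vartheta}$, and $\beta(y)=\mathbb E_y^\theta[S_0(r_0+h_\theta(\mu_1))]$. Inequality (10) is the sum of four estimates:
$$\begin{aligned}
J(\vartheta)-J(\theta)&=Q_\vartheta^b\Delta(x)+O(2^{-b}),&&\text{(a)}\\
Q_\vartheta^b\Delta(x)&=Q_\theta^b\Delta(x)+O(b\|\delta\|^2),&&\text{(b)}\\
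Q_\theta^b\Delta(x)&=\langle Q_\theta^b\beta(x),\delta\rangle+O(\|\delta\|^2),&&\text{(c)}\\
\langle Q_\theta^b\beta(x),\delta\rangle&=\langle\bar g_x^b(\theta),\delta\rangle+O(2^{-b}).&&\text{(d)}
\end{aligned}$$

(a) Apply $Q_\vartheta^b$ to (7). The last term becomes $(I-P_\vartheta)Q_\vartheta^b(h_\vartheta-h_\theta)$. Its absolute value is at most $\operatorname{osc}Q_\vartheta^b(h_\vartheta-h_\theta)$, which is at most $C2^{-b}$ by Lemma 5.1 and (6).

(b) Replace $P_\vartheta$ by $P_\theta$ one factor at a time in $P_\vartheta^U\Delta$. By (4) and (8), each of the $U\le sb$ replacements costs at most $C\|\delta\|\,\|\Delta\|_\infty\le C\|\delta\|^2$. Average over $U$.

(c) Inequality (5) with $\varphi=r_0+h_\theta(\mu_1)$ gives $\|\Delta-\langle\beta,\delta\rangle\|_\infty\le C\|\delta\|^2$.

(d) Write
$$\bar Y=r_U+\sum_{t=U+1}^{U+V}\big(r_t-J(\theta)\big)+\Big[VJ(\theta)-\frac{V+1}U\sum_{t<U}r_t\Big].$$
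The bracket is determined before step $U$, so its product with $S_U$ has mean zero. Given $U$ and steps $0,\dots,U$, equation (6) shows that the middle sum has mean
$$\mathbb E_V\sum_{j<V}P_\theta^j(I-P_\theta)h_\theta(\mu_{U+1})=(h_\theta-Q_\theta^bh_\theta)(\mu_{U+1}).$$
By the Markov property, $\mathbb E_x^\theta[S_U(r_U+h_\theta(\mu_{U+1}))]=Q_\theta^b\beta(x)$. Hence
$$\bar g_x^b(\theta)=Q_\theta^b\beta(x)-\mathbb E_x^\theta\big[S_U\,Q_\theta^bh_\theta(\mu_{U+1})\big].$$
Since $\mathbb E_x^\theta S_U=0$, the last term has norm at most $G\operatorname{osc}(Q_\theta^bh_\theta)\le C2^{-b}$. Finally, $\|\delta\|\le D_\Theta$. ∎

### B.3 Recovering the gradient

*Proof of Corollary 5.3.* Take $\vartheta=\theta+2^{-b/2}(w-\theta)$ in (10), once with $(b,x)$ and once with $(b+1,y)$. Subtracting eliminates $J$ and leaves
$$\big|\langle\bar g_x^b(\theta)-\bar g_y^{b+1}(\theta),w-\theta\rangle\big|\le Cb\,2^{-b/2}\qquad\text{for all }w\in\Theta.$$
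Since $w-w'=(w-\theta)-(w'-\theta)$, it follows that $|\bar g_x^b(\theta)-\bar g_y^{b+1}(\theta)|_\Theta\le Cb\,2^{-b/2}$.

The seminorm $|\cdot|_\Theta$ is a norm on the span of $\Theta-\Theta$ and vanishes on its orthogonal complement. The projections of $\bar g_x^b(\theta)$ onto that span therefore converge as $b\to\infty$. The limit is measurable in $\theta$ and independent of $x$, and we call it $\nabla J(\theta)$. The bound $\sum_{i\ge b}i2^{-i/2}\le Cb2^{-b/2}$ gives (11).

By (10) and (11), the left side of (12) is at most $C(b\tau^2+2^{-b}+\tau b2^{-b/2})$ for every $b\ge1$. Choose $b=1+\lfloor2\log_2(1/\tau)\rfloor$. Then $2^{-b}\le\tau^2$ and $b\le C\tau^{-1/2}$, which gives (12). ∎

## C Gradient differences

*Proof of Lemma 6.1.* Fix $x$. Under parameter $\psi$, the record has density
$$\ell_\psi(\omega)=\prod_{t=0}^{U+V}\pi_\psi(A_t\mid\xi_t)$$
with respect to the measure $\lambda$ built from the law of $(U,V)$, the batch laws, and $da$. Each $\mu_t$ is determined by $x$ and the earlier actions, so neither $\lambda$ nor $\bar Y(\omega)$ involves $\psi$. Along $\psi=\vartheta+u\delta$, with $\omega$ fixed, the product rule gives
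$$\frac d{du}\big(\bar YS_U\,\ell_\psi\big)=\bar Y\big(M_U\delta+S_U\langle S_{\rm traj},\delta\rangle\big)\ell_\psi.$$
Integrate over $u\in[0,1]$ and against $\lambda$. Fubini's theorem applies because the right side is a bounded multiple of a probability density. The left side integrates to $\bar g_x^b(\theta)-\bar g_x^b(\vartheta)$. By (9), the right side integrates to $\mathbb E\hat v$.

Given $u,U,V$, the scores are martingale differences, so $\mathbb E\|S_{\rm traj}\|^2\le nG^2$. With $|Y|\le n$, this yields
$$\mathbb E\|\hat v\|^2\le2n^2(M^2+nG^4)\|\delta\|^2.\qquad∎$$

## D Proof of the regret bound

### D.1 Gradient tracking

*Proof of Lemma 7.1.* The update unrolls to $kg_k=\sum_{i\le k}X_i$, where $X_i=(i-1)\hat v_i+\hat g_i$. We have $(i-1)\|\theta_i-\theta_{i-1}\|\le2\kappa D_\Theta$ and $\|\hat g_i\|\le Gn$, so Lemma 6.1 gives $\mathbb E\|X_i\|^2\le Cn^3$.

Let $\bar X_i$ be the mean of $X_i$ given the history before epoch $i$. Orthogonality of martingale differences and Cauchy–Schwarz give
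$$\mathbb E\Big\|\sum_{i\le k}(X_i-\bar X_i)\Big\|\le Cn^{3/2}\sqrt k.$$
Lemma 6.1 and (11) hold from every starting population, and $b2^{-b/2}\le nT^{-3/2}$. Hence
$$\big|\bar X_i-i\nabla J(\theta_i)+(i-1)\nabla J(\theta_{i-1})\big|_\Theta\le(2i-1)\,CnT^{-3/2}.$$
Summing over $i\le k$ and using $k\le T$, we get
$$\Big|\sum_{i\le k}\bar X_i-k\nabla J(\theta_k)\Big|_\Theta\le Cnk^2T^{-3/2}\le Cn\sqrt k.$$
Combine the noise and bias bounds, and divide by $k$. ∎

### D.2 From iterates to collected rewards

*Proof of Theorem 7.2.*

*The iterates.* Let $a_k=\mathbb E[J^*-J(\theta_k)]-\epsilon_{\rm geom}\le1$ and $k_0=\lceil2\kappa\rceil\ge2$. For every $w\in\Theta$, the choice of $w_k$ gives
$$\langle\nabla J(\theta_k),w-w_k\rangle\le\langle\nabla J(\theta_k)-g_k,w-w_k\rangle\le|g_k-\nabla J(\theta_k)|_\Theta.$$
Together with (12), this yields
$$J(\theta_{k+1})\ge J(\theta_k)+\eta_k\mathcal G(\theta_k)-\eta_k|g_k-\nabla J(\theta_k)|_\Theta-C\eta_k^{3/2}.$$
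For $k_0\le k\le K$ we have $\eta_k=2\kappa/k$. Assumption 4 and Lemma 7.1 then give
$$a_{k+1}\le(1-2/k)\,a_k+Cn^{3/2}k^{-3/2}.$$
Multiplying by $k(k-1)$,
$$k(k-1)a_{k+1}\le(k-1)(k-2)a_k+Cn^{3/2}\sqrt k.$$
This telescopes to $(k-1)(k-2)a_k\le k_0^2+Cn^{3/2}k^{3/2}$ for $k_0<k\le K$. Using $a_k\le1$ for $k\le k_0$, we conclude that
$$a_k\le Cn^{3/2}k^{-1/2}\qquad(1\le k\le K).\tag{14}$$

*The collected rewards.* For each integer $1\le j\le\sqrt K$, let $I_j$ be the set of times in the epochs $k\le K$ with $j^2\le k<(j+1)^2$. There are at most $3j$ such epochs, so $|I_j|\le6nj$. Epoch $k$ executes only parameters on the segment $[\theta_{k-1},\theta_k]$, whose length is at most $4\kappa D_\Theta/k\le C/j^2$. With $\theta=\theta_{j^2}$, it follows that $\|\psi_t-\theta\|\le C/j$ for all $t\in I_j$.

Condition on the history before $I_j$, which fixes $\theta$. For $t\in I_j$, equations (1), (7), and (8) give
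$$\mathbb E\big[R_t+h_\theta(\mu_{t+1})-h_\theta(\mu_t)\,\big|\,\mathcal H_t\big]=J(\theta)+\Delta_{\theta,\psi_t}(\mu_t)\ge J(\theta)-C/j.$$
On summing over $I_j$, the values of $h_\theta$ telescope to a quantity bounded by $C$. Taking expectations and applying (14),
$$\mathbb E\sum_{t\in I_j}(J^*-R_t)\le|I_j|\big(\epsilon_{\rm geom}+a_{j^2}+C/j\big)+C\le|I_j|\,\epsilon_{\rm geom}+Cn^{5/2}.$$
There are at most $\sqrt K\le\sqrt{T/n}$ windows. Fewer than $2n$ steps lie outside them, even when $K=0$, and each such step costs at most one. Therefore
$$\mathbb E\,\mathrm{Reg}_T\le T\epsilon_{\rm geom}+Cn^2\sqrt T+2n.$$
Since $n\le Cb$, this is (13). Each interaction uses $m$ batch samples and one evaluation sample, which gives the sample count. ∎

## E The sharper logarithm

*Proof of Proposition 7.3.* The Azuma–Hoeffding inequality states that a sum $Z$ of at most $n$ martingale differences, each bounded in absolute value by $L$, satisfies $\Pr(|Z|\ge z)\le2e^{-z^2/(2nL^2)}$. Integrating gives $\mathbb EZ^4\le16n^2L^4$.

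Consider a call of Algorithm 2. Condition on its past, its executed parameter $\psi$, and $U,V$. By (1) and (6), the variables
$$N_t=R_t-J(\psi)+h_\psi(\mu_{t+1})-h_\psi(\mu_t)$$
are martingale differences bounded by $C$. Subtracting $J(\psi)$ from every reward leaves $Y$ unchanged, and $(V+1)/U\le s+1$. Hence
$$Y=\sum_{t=U}^{U+V}N_t-\frac{V+1}U\sum_{t<U}N_t+O(1),$$
so $\mathbb EY^4\le Cn^2$. The same moment bound gives $\mathbb E\langle S_{\rm traj},\delta\rangle^4\le Cn^2\|\delta\|^4$. By Cauchy–Schwarz, $\mathbb E\|\hat v\|^2\le Cn^2\|\delta\|^2$.

In Appendix D.1 we now have $\mathbb E\|X_i\|^2\le Cn^2$, and the bias term there is already $Cn\sqrt k$. Thus Lemma 7.1 and (14) hold with $n$ in place of $n^{3/2}$. Each window costs $Cn^2$ beyond $|I_j|\epsilon_{\rm geom}$, and the expected regret is at most $T\epsilon_{\rm geom}+Cb^{3/2}\sqrt T$. ∎
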